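\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sw}{\mathsf w}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}

\begin{document}
\title{Covariance spectra near instability with heavy-tailed couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Feng proved that the stationary covariance of a linear system with bounded iid couplings obeys a beta-product law whenever the excess damping $\delta_N\to0$ satisfies $\delta_N\ge N^{-1/2+\varepsilon}$. We determine how far boundedness can be relaxed. Among centered real laws of variance one with a finite moment of some order above two, the beta-product law holds throughout this window if and only if all moments of order below $8/3$ are finite. For tails $\Prob(|\xi|>t)\sim ct^{-\alpha}$ with $c>0$ and $2<\alpha<8/3$, and for $\delta_N\ge N^{-2(\alpha-2)/\alpha+\varepsilon}$, we find what replaces it. In this range the system is stable with probability tending to one and its total variance has the Gaussian asymptotics. The spectrum nevertheless has a transition at the damping $N^{-(\alpha-2)/(4-\alpha)}$. We compute the limit above, at and below the transition. Below it, the variance is carried by asymptotically fewer principal components, and the rank exponent of the limiting profile changes from $4/3$ to $2\alpha/(\alpha+2)$.
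\end{abstract}
\maketitle

\section{Introduction}

A few exceptionally strong links may leave a large network stable and still decide in which directions it fluctuates. We exhibit this effect for the system
\[
 dx_t=\bigl(X_N-(1+\delta)I\bigr)x_t\dd t+dB_t,\qquad X_N=N^{-1/2}(\xi_{ij})_{i,j\le N}.
\]
Here $B_t$ is an independent standard Brownian motion in $\R^N$. The $\xi_{ij}$ are independent copies of a fixed real variable $\xi$, and we always assume $\E\xi=0$ and $\E\xi^2=1$.

Call a real matrix $Y$ \emph{stable} if its eigenvalues have real part less than $1+\delta$. For such a matrix put
\[
 Q(Y)=Q_\delta(Y)=\int_0^\infty e^{-2(1+\delta)t}e^{tY}e^{tY^\tp}\dd t,
\]
and put $Q(Y)=0$ otherwise. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $Q_{\delta_N}(X_N)$ are the stationary variances of the principal components. Given an eigenvalue scale $\Lambda=\Lambda_N$, we record them in the weighted measure
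\[
 \nu_N^\Lambda(f)=\frac{\delta_N^{1/2}}N\sum_{j=1}^N\lambda_jf(\lambda_j/\Lambda).
\]

Feng \cite[Theorem~1.1]{Feng} proved the following for bounded $\xi$. If $\delta_N\to0$ is deterministic and $\delta_N\ge N^{-1/2+\varepsilon}$ for some $\varepsilon>0$, then, with $\Lambda=\delta_N^{-2}$,
\begin{equation}\label{eq:feng}
 \nu_N^\Lambda\Rightarrow\nu_*:=(2\sqrt2)^{-1}\operatorname{Law}(U_1U_2/2)\quad\text{in probability}.
\end{equation}
The variables $U_1\sim\operatorname{Beta}(1/4,3/4)$ and $U_2\sim\operatorname{Beta}(3/4,5/4)$ are independent, and the arrow denotes weak convergence of finite measures on $[0,\infty)$. In particular, the variance is carried by order $N\delta_N^{3/2}$ components, and the limiting rank profile has exponent $4/3$.

Finite variance alone makes the spectral radius of $X_N$ tend to one \cite{BCG}, so one might expect it to suffice for \eqref{eq:feng}. It does not, even at dampings where the system is stable. Suppose that
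\begin{equation}\label{eq:tail}
 t^\alpha\Prob(|\xi|>t)\longrightarrow c_\xi\in[0,\infty)\quad(t\to\infty),\qquad 2<\alpha<8/3,
\end{equation}
and that the deterministic damping satisfies, for some $\varepsilon>0$ and all large $N$,
\begin{equation}\label{eq:window}
 \delta_N\to0,\qquad \delta_N\ge N^{-2(\alpha-2)/\alpha+\varepsilon}.
\end{equation}
This range is contained in Feng's. Since $\alpha<8/3$, it extends by a power of $N$ below
\[
 \delta_N^*=N^{-(\alpha-2)/(4-\alpha)}
\]
when $\varepsilon$ is small.

For $\sa,\sfb\ge0$ and $\theta,\kappa>0$, let $\phi(\theta,\kappa)$ be the positive solution of
\begin{equation}\label{eq:phi}
 \kappa\phi+\tfrac12\sa\phi^2+\sfb\phi^{\alpha/2}=\theta.
\end{equation}
Our limits are the finite measures $\nu_{\sa,\sfb}$ on $[0,\infty)$ determined by
\begin{equation}\label{eq:transform}
 \int\frac{\nu_{\sa,\sfb}(\dd x)}{1+\theta x}=\mathsf S(\theta):=\frac1{2\pi\theta}\int_\R\phi(\theta,2+\omega^2)\dd\omega,\qquad\theta>0.
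\end{equation}
Their existence, for the parameters that occur, is part of the theorem.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:tail} and \eqref{eq:window}, and put $\sfb_\xi=\pi c_\xi/|\sin(\pi\alpha/2)|$. Then $X_N$ is stable with probability tending to one, and $\delta_N^{1/2}N^{-1}\sum_j\lambda_j\to(2\sqrt2)^{-1}$ in probability.
\begin{enumerate}
\item[(i)] Suppose $\delta_N^*/\delta_N\to s\in[0,\infty)$, and let $\Lambda=\delta_N^{-2}$. Then $\nu_N^\Lambda\Rightarrow\nu_{1,\sfb}$ in probability, where $\sfb=\sfb_\xi s^{2-\alpha/2}$. This limit equals $\nu_*$ if and only if $c_\xi s=0$.
\item[(ii)] Suppose $\delta_N^*/\delta_N\to\infty$ and $c_\xi>0$, and let $\Lambda=N^{-1}\delta_N^{-\alpha/(\alpha-2)}$. Then $\Lambda\delta_N^2\to\infty$, and $\nu_N^\Lambda\Rightarrow\nu_{0,\sfb_\xi}$ in probability. This limit has no atom at zero.
\end{enumerate}
\end{theorem}

For $c_\xi>0$ and within \eqref{eq:window}, the beta-product law therefore holds exactly when $\delta_N/\delta_N^*\to\infty$. In case (ii), all of the variance escapes to infinity on the scale $\delta_N^{-2}$. The sharp moment exponent can be identified without any regularity of the tail.

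\begin{theorem}\label{thm:moments}
Suppose that $\E|\xi|^p<\infty$ for some $p>2$. The following are equivalent.
\begin{enumerate}
\item[(a)] The convergence \eqref{eq:feng} holds for every $\varepsilon>0$ and every deterministic sequence $\delta_N\to0$ with $\delta_N\ge N^{-1/2+\varepsilon}$.
\item[(b)] $\E|\xi|^p<\infty$ for every $0<p<8/3$.
\end{enumerate}
\end{theorem}

Below the transition, both the number of relevant components and the shape of the rank profile change.

\begin{corollary}\label{cor:ranks}
In case \textup{(ii)} of Theorem~\ref{thm:main}, set
\[
 m_N=N^2\delta_N^{(\alpha+2)/(2\alpha-4)}=o(N\delta_N^{3/2}),\qquad
 \mathcal N(x)=\int_{(x,\infty)}y^{-1}\nu_{0,\sfb_\xi}(\dd y).
\]
Then $m_N^{-1}\#\{j:\lambda_j>x\Lambda\}\to\mathcal N(x)$ in probability at each continuity point $x>0$ of $\mathcal N$. Fix a fraction in $(0,1)$. With probability tending to one, the least number of principal components carrying that fraction of the variance lies between two positive constant multiples of $m_N$. For some constants $C_1,C_2>0$,
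\begin{equation}\label{eq:ends}
 \mathcal N(x)\sim C_1x^{-(\alpha+2)/(2\alpha)}\quad(x\downarrow0),\qquad
 \mathcal N(x)\sim C_2x^{-\alpha/2}\quad(x\to\infty).
\end{equation}
\end{corollary}

The limiting rank profile is the inverse of $\mathcal N$. At large normalized rank it decays with exponent $2\alpha/(\alpha+2)$, which takes every value in $(1,8/7)$. At small rank it diverges with exponent $2/\alpha$, whereas the beta-product profile is bounded by $1/2$. For example, let $\alpha=5/2$. The transition is then at $N^{-1/3}$. For $N^{-2/5+\varepsilon}\le\delta_N\ll N^{-1/3}$, the variance is carried by order $N^2\delta_N^{9/2}$ eigenvalues of order $N^{-1}\delta_N^{-5}$, with rank exponent $10/9$.

We make no claim about the spectrum in Theorem~\ref{thm:main} below the range \eqref{eq:window}, or about laws with no moment of order above two.

\subsection{Previous work}

The closest result is \eqref{eq:feng}. We do not use it as an input, but we take two methods from \cite{Feng}. One is the treatment of the time integrals as Poisson averages. The other is the compression of Wick pairings to cores with prescribed block lengths, including the cancellation of factorials in \cite[Lemma~A.1]{Feng}. Our count adds vertex weights that grow with $N$.

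For discrete time and Gaussian couplings, Zavatone-Veth \cite{ZV} obtains a critical equation which, up to signs, is \eqref{eq:phi} with $\kappa=\sa=1$ and $\sfb=0$. Belinschi, Ko{\l}odziejek and Szpojankowski \cite[Theorem~1.5]{BKS} show that the tail exponent of a critical free perpetuity changes when the multiplier has infinite variance. Their exponent corresponds to \eqref{eq:phi} with $\kappa=\sa=0$. That model has discrete time and a fresh free multiplier at each step. Here one matrix acts at all times, and the large entries that matter carry a vanishing share of the entry variance.

The exponent $8/3$ also marks the transition found by Bao, Lee and Xu \cite{BLX} for the smallest eigenvalue of a sample covariance matrix. Polynomial rates for the spectral radius of $X_N$ are proved in \cite{AEK} when all moments are finite. Han \cite[Theorem~1.8]{Han} obtains a small polynomial rate for symmetric entries with a moment of order above two.

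Our comparison is a Lindeberg argument \cite{Cha}. It uses smooth cutoffs in the manner of Tao and Vu \cite{TV}, and the interpolation of Knowles and Yin \cite{KY}. Freezing the large entries while replacing the small ones follows \cite{ALY,BLX}. Lemma~\ref{lem:rank} is a version of the principle that Lyapunov equations with low-rank data have solutions of low numerical rank \cite{Pen}.

\subsection{The argument}

Heuristically, one coupling of size $x$ creates about $\delta^{-1/2}$ covariance eigenvalues of order $x^2/\delta$. These reach Feng's scale when $x\asymp\delta^{-1/2}$. Couplings of that size carry a share $(N/\delta)^{1-\alpha/2}$ of the entry variance. They matter once this share is comparable to $\delta$, which happens at $\delta_N^*$.

Section~\ref{sec:gauss} computes the spectrum for a Gaussian matrix with isolated large entries added. It relies on a count of pairings proved in Appendix~\ref{app}. Section~\ref{sec:norms} introduces four resolvent norms that bound their own response to a change of one entry. Section~\ref{sec:replace} uses this property to transfer stability, resolvent bounds and spectral statistics together, with no local law. Section~\ref{sec:proof} proves the convergence statements of Theorem~\ref{thm:main}. Section~\ref{sec:laws} identifies the limits and proves Corollary~\ref{cor:ranks} and Theorem~\ref{thm:moments}.

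\subsection{Notation}

The abbreviation w.h.p.\ means with probability tending to one. We write $\lesssim$ for an inequality up to a deterministic factor $N^{o(1)}$. The norm $\|\cdot\|_k$ is the Schatten norm, and $\|\cdot\|$ is the Euclidean or operator norm.

Throughout, $\delta=\delta_N\to0$, and $A=A_N$ is a scale for the squares of the large entries. We require, for some $c>0$,
\begin{equation}\label{eq:scales}
 A\ge\delta^{-1},\qquad r:=N\delta/A\ge N^c.
\end{equation}
This forces $\delta\ge N^{-1/2}$. Put $\Lambda=A/\delta$ and $m=r\delta^{-1/2}$. The product $m\Lambda=N\delta^{-1/2}$ does not depend on $A$.

Let $z_\omega=1+\delta+i\omega$. For a matrix- or vector-valued function $f$, let $[f]$ be the operator $h\mapsto\int f(z_\omega)h(\omega)\dd\omega/2\pi$ from $L^2(\dd\omega/2\pi)$ to $\C^N$. If $Y$ is stable and $R(z)=(z-Y)^{-1}$, Plancherel's identity gives $Q(Y)=[R][R]^*$. For $\theta\ge0$, define
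\[
 S_\theta(T)=\frac1{m\Lambda}\tr\frac{TT^*}{1+\theta TT^*/\Lambda},
\]
and abbreviate $S_\theta([R])$ to $S_\theta(Y)$. Thus $S_\theta(X_N)=\int(1+\theta x)^{-1}\nu_N^\Lambda(\dd x)$. Mirsky's inequality for singular values and interlacing give
\begin{equation}\label{eq:perturb}
 |S_\theta(T)^{1/2}-S_\theta(T')^{1/2}|\le\frac{\|T-T'\|_2}{(m\Lambda)^{1/2}},\qquad
 |S_\theta(T)-S_\theta(T')|\le\frac{\rank(T-T')}{\theta m}.
\end{equation}
Finally, let $K=\lceil\delta^{-1}\log^2N\rceil$. For any real $Y$, define the truncations
\[
 \widehat R(z)=\sum_{k\le K}\frac{Y^k}{z^{k+1}},\quad
 W_t=e^{-(1+\delta)t}\sum_{k\le K}\frac{t^kY^k}{k!},\quad
 \widehat T=[\widehat R],\quad
 \widehat Q=\widehat T\widehat T^*=\int_0^\infty W_tW_t^\tp\dd t.
\]

\section{Gaussian matrices with isolated large entries}\label{sec:gauss}

Let $G$ have independent centered real Gaussian entries of variance $1/N$. In this section $Y=\sigma G+H$, where $H$ is real and deterministic. With $\beta_k=N^{-1}\tr(HH^\tp)^k$, we assume
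\begin{equation}\label{eq:H}
 H^2=0,\qquad\beta_1\to0,\qquad\beta_k\le C_0^k\,\delta A^{k-1}\quad(k\ge2).
\end{equation}
For some statements we also assume
\begin{equation}\label{eq:gamma}
 \frac{1+\beta_k}{\delta A^{k-1}}\longrightarrow\gamma_k=\sa\one_{\{k=2\}}+\int y^k\,\Pi(\dd y)\qquad(k\ge2),
\end{equation}
where $\sa\ge0$ and $\Pi$ is a measure on a bounded interval $(0,L]$ with $\int y^2\Pi(\dd y)<\infty$.

\subsection{Traces of long words}

A \emph{word with $P$ peaks} is a product $\sw=Y^{a_1}(Y^\tp)^{b_1}\cdots Y^{a_P}(Y^\tp)^{b_P}$ with $P\ge1$ and all exponents in $\{0,\dots,K\}$. Its \emph{charge} is $d=\sum_i(a_i-b_i)$.

Define functions on $[0,\infty)^P$ by $F_1=1$ and
\begin{equation}\label{eq:F}
 F_P(u)=\sum_{k=2}^P\gamma_k\sum_{\{I_1,\dots,I_k\}}\int_0^{\min_iu_i}\prod_{j=1}^kF_{|I_j|}(u_{I_j}-s\one)\dd s.
\end{equation}
The inner sum runs over the $\binom Pk$ ways of cutting the cycle $(1,\dots,P)$ into $k$ arcs.

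\begin{lemma}\label{lem:words}
Assume \eqref{eq:H} and $\sigma^2(1+\beta_1)=1$, and fix $P$.
\begin{enumerate}
\item[(a)] Let $\sw_1,\dots,\sw_f$ have charges $d_1,\dots,d_f$, with $P$ peaks and $n$ letters in total. Put $\iota=1$ if $\pm d_1\pm\dots\pm d_f=0$ for some choice of signs, and $\iota=0$ otherwise. For large $N$, the joint cumulant satisfies
\[
 0\le\operatorname{cum}(\tr\sw_1,\dots,\tr\sw_f)\le C(1+n\delta)^C\,r^{2-f}A^P(1+\iota/\delta),
\]
where $C=C(P,C_0)$. If $f=1$ and $d_1\ne0$, the factor $r$ can be omitted. If $f\ge2$ and some exponent is zero, one can take $\iota=0$.
\item[(b)] Let $P=1$, or assume \eqref{eq:gamma}. For any sequence of words of charge zero with $\delta a_i\to u_i$ and $\delta b_i\to u_i$, where all $u_i\in(0,\infty)$,
\[
 \E\tr\sw/(NA^{P-1})\longrightarrow F_P(u).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Note that $rA^P/\delta=NA^{P-1}$.

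\subsection{The time integrals}

\begin{proposition}\label{prop:gauss}
Assume \eqref{eq:H}, and suppose that, for some $\kappa\ge2$,
\begin{equation}\label{eq:critical}
 \beta_1^2=o(\delta),\qquad\sigma^2+\beta_1=1-(\kappa-2)\delta+o(\delta).
\end{equation}
Then
\begin{equation}\label{eq:powers}
 \E\|Y^k\|_2^2\le CN(1+\delta/8)^{2k}\qquad(k\le K),
\end{equation}
and $\tr\widehat Q/(m\Lambda)\to(2\sqrt\kappa)^{-1}$ in $L^2$.

If \eqref{eq:gamma} also holds, then $\tr\widehat Q^P/(m\Lambda^P)$ converges in $L^2$ to a finite constant for every $P$. Moreover, for each $\theta>0$, $S_\theta(\widehat T)$ converges in probability to $(2\pi\theta)^{-1}\int_\R\phi_\omega\dd\omega$, where $\phi_\omega>0$ solves
\begin{equation}\label{eq:phiL}
 (\kappa+\omega^2)\phi+\Psi(\phi)=\theta,\qquad
 \Psi(\phi)=\tfrac12\sa\phi^2+\int\bigl(y\phi-\log(1+y\phi)\bigr)\Pi(\dd y).
\end{equation}
\end{proposition}

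\begin{proof}
Let $\varrho$ be the positive root of $\varrho^2=\sigma^2\varrho+\sigma^2\beta_1$. Then $\varrho=\sigma^2+\beta_1+O(\beta_1^2)$, and Lemma~\ref{lem:words} applies to $Y/\sqrt\varrho$. Part (a) gives $\E\|Y^k\|_2^2\le CN(1+k\delta)^C\varrho^k$, which implies \eqref{eq:powers}.

\emph{Poisson averaging.} Define $\delta'$ by $1+\delta'=(1+\delta)/\sqrt\varrho$, so that $2\delta'/\delta\to\kappa$. Expanding the $W_t$ and rescaling time gives
\begin{equation}\label{eq:poisson}
 \tr\widehat Q^P=(\delta\sqrt\varrho)^{-P}\int_{[0,\infty)^P}e^{-2\delta'|u|/\delta}\,
 \mathbf E_u\bigl[\tr\sw;\ \text{all }a_i,b_i\le K\bigr]\dd u.
\end{equation}
Here $|u|=\sum_iu_i$, and $\sw$ is the word in $Y/\sqrt\varrho$ with exponents $a_i,b_i$. Under $\mathbf E_u$ these exponents are independent Poisson variables, with $a_i$ and $b_i$ of mean $u_i/\delta$.

By Lemma~\ref{lem:words}(a), words of nonzero charge contribute $O(A^P\delta^{-P})=O(\Lambda^P)$ to the mean of \eqref{eq:poisson}. The case $f=2$ and Minkowski's inequality bound the standard deviation of \eqref{eq:poisson} by $C\Lambda^P\delta^{-1/2}=Cm\Lambda^P/r$. Both quantities are $o(m\Lambda^P)$.

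The charge is a difference of two independent Poisson variables of mean $|u|/\delta$. Hence
\[
 \mathbf P_u(d=0)\sim\Bigl(\frac{\delta}{4\pi|u|}\Bigr)^{1/2},\qquad
 \mathbf E_u\bigl[(1+n\delta)^C;\,d=0\bigr]\le C'(1+|u|)^C\Bigl(\frac\delta{|u|}\Bigr)^{1/2}.
\]
Fix $u$ with positive coordinates. Outside an event of probability $O(e^{-c/\sqrt\delta})$, all exponents are within $\delta^{-3/4}$ of their means. For such exponents Lemma~\ref{lem:words}(b) applies uniformly. The exceptional event is negligible by part (a) and Cauchy--Schwarz. Part (a) and the last display also give an integrable majorant in $u$. Since $NA^{P-1}\delta^{1/2-P}=m\Lambda^P$, we obtain, in $L^2$,
\[
 \frac{\tr\widehat Q^P}{m\Lambda^P}\longrightarrow
 \mathcal M_P:=\int\frac{e^{-\kappa|u|}F_P(u)}{\sqrt{4\pi|u|}}\dd u
 =\frac1{2\pi}\int_\R J_P(\kappa+\omega^2)\dd\omega,
\]
where $J_P(x)=\int e^{-x|u|}F_P(u)\dd u$. As $J_1(x)=1/x$, we have $\mathcal M_1=(2\sqrt\kappa)^{-1}$.

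\emph{The generating function.} Insert \eqref{eq:F} into $J_P(x)$ and substitute $u=u'+s\one$. The $s$-integral gives $1/(Px)$, and the $u'$-integral factors over the arcs. A cut with one distinguished arc is the same as a starting point on the cycle together with a composition of $P$ into $k$ parts. Therefore
\[
 xJ_P(x)=\sum_{k=2}^P\frac{\gamma_k}k\sum_{P_1+\dots+P_k=P}\ \prod_{j=1}^kJ_{P_j}(x)\qquad(P\ge2).
\]
Equivalently, the series $\phi=-\sum_PJ_P(x)(-\theta)^P$ solves $x\phi+\Psi(\phi)=\theta$. Since $\Psi$ is analytic at zero, $J_P(\kappa)\le C^P$. The recursion shows that $xJ_P(x)$ is nonincreasing in $x$, so $\mathcal M_P\le C^P$ as well.

By the method of moments, the weighted spectral measures of $\widehat Q/\Lambda$ converge in probability to a compactly supported measure $\nu$ with moments $\mathcal M_1,\mathcal M_2,\dots$. Summing the series proves the asserted formula for $\int(1+\theta x)^{-1}\nu(\dd x)$ when $\theta$ is small.

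The formula extends to all $\theta>0$ because both sides are real analytic. For the right side, write $\phi_\omega=vg$ with $v=(\kappa+\omega^2)^{-1}\in[0,1/\kappa]$. The equation becomes $g+\Psi(vg)=\theta$, and its derivative in $g$ is at least one. By the implicit function theorem and compactness in $v$, the solution $g$ is analytic and bounded on a complex neighborhood of any given $\theta>0$, uniformly in $v$.
\end{proof}

Call $Y$ \emph{tame} if its spectral radius is less than $1+\delta/2$ and $\|R(z)\|\le N^3$ on
\[
 \Omega=\{z:|z|\ge1+\delta/2\}.
\]

\begin{lemma}\label{lem:tame}
Any random matrix satisfying \eqref{eq:powers} is w.h.p.\ tame, with $\|R(z)-\widehat R(z)\|\le N^{-10}/|z|$ on $\Omega$.
\end{lemma}

\begin{proof}
By Markov's inequality, $\|Y^k\|\le N(1+\delta/8)^k$ for all $k\le K$ outside an event of probability $O(K/N)$. In particular, $\|Y^K\|\le(1+\delta/4)^K$. Submultiplicativity then gives $\|Y^k\|\le N(1+\delta/4)^k$ for every $k$. Now sum the Neumann series.
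\end{proof}

\section{Four norms of the resolvent}\label{sec:norms}

In this section and the next two, $2<\alpha<8/3$ and \eqref{eq:window} holds. Put
\[
 \eta=\tfrac1{10}\min\{\varepsilon,\alpha-2\},\qquad p=\alpha+\eta\in(2,3),\qquad\Theta=N+N^2(N\delta)^{-p/2}.
\]
Since $N\delta\ge N^{4/\alpha-1+\varepsilon}$,
\begin{equation}\label{eq:Theta}
 \Theta\le2N^{\alpha/2-5\eta}.
\end{equation}
Let $\mathcal Z$ consist of $N^{10}$ equally spaced points on $\partial\Omega$, and let $q=2\lceil\log N\rceil$. The $\ell^q(\mathcal Z)$ norm of a scalar or Euclidean vector function lies between its maximum on $\mathcal Z$ and $e^5$ times that maximum. For a matrix function $f$ on $\Omega$, define
\begin{align*}
 |f|_1^p&=\frac1\Theta\sum_{k,l}\|f_{kl}\|_{\ell^q(\mathcal Z)}^p,&
 |f|_2^p&=\frac{\delta^{p/4}}N\sum_l\|[fe_l]\|_2^p,\\
 |f|_3^p&=\frac{\delta^{p/8}}N\sum_l\|[fe_l]\|_4^p,&
 |f|_4^p&=\frac{\delta^{p/2}}N\sum_k\|e_k^\tp f\|_{\ell^q(\mathcal Z)}^p.
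\end{align*}
Each of these seminorms satisfies $|\varphi f|_a\le\sup_\Omega|\varphi|\,|f|_a$ for scalar functions $\varphi$. Let $\cG(M)$ be the set of real matrices with spectral radius less than $1+\delta/2$ and with $|R|_a^p\le M$ for $a=1,\dots,4$.

The derivative of $R$ in the entry $(i,j)$ is $\Delta_{ij}=Re_ie_j^\tp R$. We measure it by
\begin{align*}
 w_{ij}&=N^{-1}+\sup_\Omega|R_{ji}|+\sum_{a=1}^4|\Delta_{ij}|_a+(m\Lambda)^{-1/2}\|[\Delta_{ij}]\|_2,\\
 v_{ij}&=m^{-1}\Lambda^{-p/2}\,\|[\Delta_{ij}]\|_2^{4-p}\,\|[\Delta_{ij}]\|_4^{2p-4}.
\end{align*}

\begin{lemma}\label{lem:closed}
Let $M=N^{o(1)}$. Uniformly over $Y\in\cG(M)$, for large $N$,
\[
 \sup_\Omega\|R\|\le N^2,\qquad S_0(Y)\lesssim1,\qquad
 \sum_{i,j}w_{ij}^p\lesssim\Theta,\qquad\sum_{i,j}v_{ij}\lesssim N^2A^{-p/2}/r.
\]
\end{lemma}

\begin{proof}
On $\mathcal Z$, the entries of $R$ are at most $(M\Theta)^{1/p}\le N^{1/2}$, so $\|R\|\le N^{3/2}$. By the resolvent identity, $R$ changes by at most $N^{-6}$ between a point of $\partial\Omega$ and the nearest point of $\mathcal Z$. The maximum principle gives the first bound, together with
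\begin{equation}\label{eq:sups}
 \sum_{k,l}\sup_\Omega|R_{kl}|^p\lesssim\Theta,\qquad\sum_k\sup_\Omega\|e_k^\tp R\|^p\lesssim N\delta^{-p/2}.
\end{equation}
Jensen's inequality gives $S_0(Y)\le|R|_2^2$.

Column $l$ of $\Delta_{ij}$ is $R_{jl}Re_i$, and row $k$ is $R_{ki}e_j^\tp R$. Hence, for each $a$,
\[
 \sum_{i,j}|\Delta_{ij}|_a^p\le|R|_a^p\sum_{k,l}\sup_\Omega|R_{kl}|^p\lesssim\Theta.
\]
Next, $\Delta_{ij}\Delta_{ij}^*=\|e_j^\tp R\|^2Re_i(Re_i)^*$ implies
$\|[\Delta_{ij}]\|_k\le\|[Re_i]\|_k\sup_\Omega\|e_j^\tp R\|$. The last term of $w_{ij}$ therefore has $p$th power sum
\[
 \lesssim(N\delta^{-1/2})^{-p/2}\cdot N\delta^{-p/4}\cdot N\delta^{-p/2}=N^2(N\delta)^{-p/2}.
\]
Finally, H\"older's inequality gives $\sum_i\|[Re_i]\|_2^{4-p}\|[Re_i]\|_4^{2p-4}\lesssim N\delta^{-1/2}$. With \eqref{eq:sups}, this proves the bound on $\sum v_{ij}$.
\end{proof}

\begin{lemma}\label{lem:ginibre}
There is a deterministic $M_N=N^{o(1)}$, $M_N\ge1$, such that $G\in\cG(M_N)$ w.h.p.
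\end{lemma}

\begin{proof}
We use Section~\ref{sec:gauss} with $H=0$, $\sigma=1$ and $A=1/\delta$. By Lemma~\ref{lem:tame}, it suffices to bound the four seminorms of $\widehat R$.

\emph{Entries and rows.} Expand $\|\widehat R(z)\|_2^2$ into words with one peak. The coefficients have modulus at most one on $\Omega$. There are $O(K^{2f})$ choices of $f$ such words, and $O(K^{2f-1})$ of them have $\iota=1$. By Lemma~\ref{lem:words}(a), the $f$th cumulant of $\|\widehat R(z)\|_2^2$ has modulus
\[
 \lesssim r^{2-f}(A/\delta^2)^f=r^{2-2f}(N/\delta)^f\le(N/\delta)^f.
\]
Thus the $f$th moment is $\lesssim(N/\delta)^f$ for every fixed $f$. A union bound gives $\max_{\mathcal Z}\|\widehat R\|_2^2\lesssim N/\delta$ w.h.p.

The two refinements in Lemma~\ref{lem:words}(a) give $\E(\tr G^k)^2\lesssim\delta^{-2}$ for $1\le k\le K$. Hence $\max_{\mathcal Z}|\tr\widehat R|\lesssim N+\delta^{-2}\le2N$ w.h.p.

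Conjugating $G$ by an independent Haar orthogonal matrix preserves its law. For a fixed matrix $\Xi$ and a uniform orthonormal pair $u,u'$, concentration on the sphere gives
\[
 \|u^\tp\Xi\|\lesssim\frac{\|\Xi\|_2}{\sqrt N},\qquad
 |u^\tp\Xi u'|\lesssim\frac{\|\Xi\|_2}N,\qquad
 |u^\tp\Xi u|\lesssim\frac{|\tr\Xi|+\|\Xi\|_2}N,
\]
with failure probability smaller than any power of $N$. So w.h.p., everywhere on $\mathcal Z$, the rows of $\widehat R$ have norm $\lesssim\delta^{-1/2}$, its off-diagonal entries are $\lesssim(N\delta)^{-1/2}$, and its diagonal entries are $\lesssim1$. This bounds $|\widehat R|_1$ and $|\widehat R|_4$.

\emph{Columns.} By exchangeability and Markov's inequality, it remains to show
\begin{equation}\label{eq:columns}
 \E\|[\widehat Re_1]\|_2^4\lesssim\delta^{-1},\qquad\E\|[\widehat Re_1]\|_4^4\lesssim\delta^{-1/2}.
\end{equation}
For real $\Xi$ we have $\E(u^\tp\Xi u)^2\le N^{-2}((\tr\Xi)^2+2\|\Xi\|_2^2)$. Taking $\Xi=\int W_t^\tp W_t\dd t$ bounds the first expectation by $3N^{-2}\E(\tr\widehat Q)^2\le C/\delta$. For the second,
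\[
 \E\|[\widehat Re_1]\|_4^4=\iint\E(e_1^\tp W_s^\tp W_te_1)^2\dd s\dd t
 \le\frac1{N^2}\iint\E(\tr W_s^\tp W_t)^2\dd s\dd t+\frac2{N^2}\E\tr\widehat Q^2.
\]
The last term is $O(N^{-1}\delta^{-5/2})=O(\delta^{-1/2})$ by Proposition~\ref{prop:gauss}.

Let $\pi_{st}$ be the probability that independent Poisson variables of means $s$ and $t$ agree. Every atom of the first variable is at most $Cs^{-1/2}$. Averaging Lemma~\ref{lem:words}(a) over the exponents, with $f=1$ and $f=2$, gives
\[
 \E(\tr W_s^\tp W_t)^2\lesssim e^{-2\delta(s+t)}\bigl(N^2\pi_{st}^2+\delta^{-2}+\delta^{-3}s^{-1/2}\bigr).
\]
Now $\pi_{st}\le Cs^{-1/2}$ and $\int_0^\infty\pi_{st}\dd t=1$. The double integral is thus $\lesssim N^2\delta^{-1/2}+\delta^{-9/2}\le2N^2\delta^{-1/2}$, which proves \eqref{eq:columns}.
\end{proof}

\section{Replacing the entries}\label{sec:replace}

Put $t_N=(N^{1-\eta}A)^{1/2}$. Let $\zeta$ be a centered real variable, possibly depending on $N$, with variance $\sigma^2\le2$ and
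\begin{equation}\label{eq:weak}
 \Prob(|\zeta|>t)\le C_0t^{-\alpha}\qquad(t>0).
\end{equation}
Fix a real matrix $D$ and a set $\mathcal I$ of positions. Form $X$ by adding independent copies of $N^{-1/2}\zeta$ to $D$ at these positions. Form $Z$ by adding the corresponding entries of $\sigma G$ instead.

\begin{proposition}\label{prop:replace}
Let $1\le M=N^{o(1)}$, and fix $\theta\ge0$, $s\in\R$ and $\epsilon_0>0$. If $\theta>0$, assume also that $|\zeta|\le2t_N$ and $(NA)^{1-\alpha/2}\le C_0\delta$. Then, uniformly in $D$ and $\mathcal I$,
\[
 \Prob\bigl(X\in\cG(2M),\ |S_\theta(X)-s|\le2\epsilon_0\bigr)\ge
 \Prob\bigl(Z\in\cG(M),\ |S_\theta(Z)-s|\le\epsilon_0\bigr)-o(1).
\]
\end{proposition}

\begin{proof}
Take a smooth $\varphi:\R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Set
\[
 \Phi(Y)=\varphi\bigl((S_\theta(Y)-s)/\epsilon_0\bigr)\prod_{a=1}^4\varphi\bigl(|R|_a^p/M\bigr)
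\]
when the spectral radius is less than $1+\delta/2$, and $\Phi(Y)=0$ otherwise. It suffices to prove $\E\Phi(X)\ge\E\Phi(Z)-o(1)$. If $\theta=0$, all terms containing $v_{ij}$ below are omitted.

\emph{Changing one entry.} Let $Y\in\cG(4M)$, fix $(i,j)$, and write $w=w_{ij}$ and $\Delta=\Delta_{ij}$. We claim that there is a quadratic polynomial $\mathsf p$ with
\begin{equation}\label{eq:taylor}
 |\Phi(Y+xe_ie_j^\tp)-\mathsf p(x)|\lesssim\min\{|xw|^2,|xw|^p\}+|x|^pv_{ij}\qquad(x\in\R).
\end{equation}
Suppose first that $|x|w\le1/2$. The perturbation multiplies $\det(z-Y)$ by $1-xR_{ji}(z)$, which has no zero in $\Omega$. The spectral radius therefore stays below $1+\delta/2$, and the resolvent changes by
\begin{equation}\label{eq:update}
 h=\frac{x\Delta}{1-xR_{ji}}=x\Delta+x^2R_{ji}\Delta+\frac{x^3R_{ji}^2\Delta}{1-xR_{ji}}.
\end{equation}
The $k$th term on the right is at most $2|xw|^k$ in each seminorm $|\cdot|_a$ and in $(m\Lambda)^{-1/2}\|[\,\cdot\,]\|_2$.

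Each $|\cdot|_a^p$ is a sum of $p$th powers of $\ell^q$ or Schatten seminorms with an even exponent at most $q$. Let $\mathsf n$ be one of these seminorms. Raised to its exponent, $\mathsf n$ is a polynomial. H\"older's inequality and the chain rule then bound the $k$th derivative of $\mathsf n^p$ at $f$ by $Cq^k\mathsf n(f)^{p-k}$, for $k\le3$ and $\mathsf n(f)>0$. The first two derivatives vanish where $\mathsf n(f)=0$.

It follows that the second-order Taylor remainder of $\mathsf n^p$ is at most $Cq^3\mathsf n(h)^p$. Indeed, if $\mathsf n(h)\le\mathsf n(f)/2$, use the third derivative and $p\le3$. Otherwise bound each term separately. Summing and using H\"older's inequality again, we find that $|\cdot|_a^p$ has first and second derivatives $\lesssim1$ at $R$, and remainder $\lesssim|h|_a^p$.

The functional $S_0$ is exactly quadratic in $R$. For $\theta>0$, let $\widetilde T$ be the self-adjoint dilation of $[R]/\sqrt\Lambda$. Then
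\[
 S_\theta=\frac1{2m}\tr\frac{\widetilde T^2}{1+\theta\widetilde T^2}
 =\frac1{2m\theta}\operatorname{Re}\tr\bigl(I-(I+i\sqrt\theta\,\widetilde T)^{-1}\bigr).
\]
Let $h'=[h]/\sqrt\Lambda$. The first expression bounds the first derivative in this direction by $2(S_0/m)^{1/2}\|h'\|_2$. The second bounds the $k$th derivative by $Cm^{-1}\|h'\|_k^k$ for $k=2,3$, at every base point. Since $\|h'\|_3^3\le\|h'\|_2\|h'\|_4^2$, the second-order remainder is at most
\[
 Cm^{-1}\min\{\|h'\|_2^2,\|h'\|_3^3\}\le Cm^{-1}\|h'\|_2^{4-p}\|h'\|_4^{2p-4}\le C'|x|^pv_{ij}.
\]

Substitute \eqref{eq:update} into these expansions. Each of the five statistics in $\Phi$ changes by $c_1x+c_2x^2$ plus an error $\lesssim|xw|^p+|x|^pv_{ij}$, where $|c_1|\lesssim w$ and $|c_2|\lesssim w^2$. Composing with the smooth cutoffs proves \eqref{eq:taylor} for $|x|w\le1/2$. The coefficient of $x^k$ in the resulting polynomial $\mathsf p$ is $\lesssim w^k$. For $|x|w>1/2$, both $\Phi$ and $|\mathsf p(x)|$ are therefore $\lesssim|xw|^2$. This proves the claim.

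Now let $x$ have the law of $N^{-1/2}\zeta$, and let $y$ be a centered Gaussian variable of the same variance. Then $\E\mathsf p(x)=\E\mathsf p(y)$. Since $2<\alpha<p$ and $w\ge N^{-1}$, integration of \eqref{eq:weak} gives
\[
 \E\min\{|xw|^2,|xw|^p\}\le CN^{-\alpha/2}w^\alpha\le CN^{\eta-\alpha/2}w^p.
\]
When $\theta>0$, it also gives $\E|x|^p\le CN^{-p/2}t_N^\eta$. The same bounds hold for $y$. Hence
\begin{equation}\label{eq:swap}
 |\E\Phi(Y+xe_ie_j^\tp)-\E\Phi(Y+ye_ie_j^\tp)|\lesssim
 \mathcal E_{ij}(Y):=N^{\eta-\alpha/2}w_{ij}^p+N^{-p/2}t_N^\eta v_{ij}.
\end{equation}
By Lemma~\ref{lem:closed} and \eqref{eq:Theta}, every $Y\in\cG(8M)$ satisfies
\begin{equation}\label{eq:total}
 \sum_{i,j}\mathcal E_{ij}(Y)\lesssim N^{-4\eta}+\one_{\{\theta>0\}}N^{-\eta^2/2}\,\frac{(NA)^{1-\alpha/2}}{\delta}\lesssim N^{-\eta^2/2}.
\end{equation}

\emph{Interpolation.} On $\cG(4M)$ we have $w_{ij}\lesssim\Theta^{1/p}\le N^{\alpha/(2p)}$. Thus $|y|w_{ij}=o(1)$ whenever $|y|\le N^{-1/2}\log N$. By \eqref{eq:update}, changing one entry by such an amount maps $\cG(2M)$ into $\cG(4M)$, and $\cG(4M)$ into $\cG(8M)$. It divides $R_{ji}$ by $1-yR_{ji}$ and $\Delta_{ij}$ by $(1-yR_{ji})^2$, so it changes $\mathcal E_{ij}$ by a bounded factor.

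Let $X_t$ use the entry of $X$ with probability $t$ and the entry of $Z$ otherwise, independently at each position of $\mathcal I$. Let $X_t^{ij}$ be $X_t$ with its entry $(i,j)$ reset to $D_{ij}$. With $x,y$ independent of $X_t$,
\[
 \frac{\mathrm d}{\mathrm dt}\E\Phi(X_t)=\sum_{(i,j)\in\mathcal I}\E\bigl[\Phi(X_t^{ij}+xe_ie_j^\tp)-\Phi(X_t^{ij}+ye_ie_j^\tp)\bigr].
\]
If $X_t^{ij}\notin\cG(4M)$, the first term is nonnegative. The second then vanishes unless $|y|>N^{-1/2}\log N$, an event of probability $O(N^{-3})$. If $X_t^{ij}\in\cG(4M)$, we use \eqref{eq:swap}.

With probability at least $(1-t)/2$, independently of $X_t^{ij}$, the two matrices $X_t$ and $X_t^{ij}$ differ by at most $N^{-1/2}\log N$ at $(i,j)$. Therefore
\[
 \E\bigl[\mathcal E_{ij}(X_t^{ij});\,X_t^{ij}\in\cG(4M)\bigr]\le\frac C{1-t}\,\E\bigl[\mathcal E_{ij}(X_t);\,X_t\in\cG(8M)\bigr].
\]
By \eqref{eq:total}, the derivative is at least $-N^{-\eta^2/3}/(1-t)$ for large $N$. Integrate up to $t=1-N^{-3}$. At that time $X_t=X$ with probability at least $1-1/N$.
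\end{proof}

\begin{corollary}\label{cor:energy}
Let $X$ have iid entries distributed as $N^{-1/2}\zeta$, where $\zeta$ is centered, has variance one and satisfies \eqref{eq:weak}. Under \eqref{eq:window}, $X\in\cG(2M_N)$ w.h.p., and $S_0(X)\to(2\sqrt2)^{-1}$ in probability.
\end{corollary}

\begin{proof}
Take $D=0$, $\theta=0$ and all positions in Proposition~\ref{prop:replace}. The required statements for $Z=G$ follow from Lemma~\ref{lem:ginibre}, Proposition~\ref{prop:gauss} and Lemma~\ref{lem:tame}.
\end{proof}

\section{Convergence of the spectrum}\label{sec:proof}

A low-rank change of the couplings need not change the covariance by a low-rank matrix. Analyticity in the frequency gives an approximate substitute.

\begin{lemma}\label{lem:rank}
Let $Y'$ be tame and $Y$ stable, with $\|Y-Y'\|\le N$ and $\tr Q(Y)\le N^2$. Suppose that $\rank(Y-Y')\le rN^{-c}$ for some $c>0$. Then $S_\theta(Y)^{1/2}-S_\theta(Y')^{1/2}\to0$ for every fixed $\theta>0$, uniformly over such pairs.
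\end{lemma}

\begin{proof}
The distance from $z_\omega$ to $\partial\Omega$ is at least a constant times $\delta+\min\{\omega^2,|\omega|\}$. Hence the segment $|\omega|\le2N^6$ can be covered by $O(\delta^{-1/2}+\log N)$ discs, each of radius half the distance from its center to $\partial\Omega$. On each disc, a Taylor polynomial of degree $O(\log N)$ approximates the resolvent $R'$ of $Y'$ within $N^{-3}$. Beyond the segment we use the zero function, since $\|R'(z)\|\le2N^3/|z|$ by the maximum principle.

This gives an approximation $R''$ of $R'$ on the whole line, with values in a space of matrices of dimension $O(\delta^{-1/2}\log^2N)$. Since $R-R'=R'(Y-Y')R$ and $\|[R]\|_2\le N$, the operator $[R]-[R']$ is within $N^{-1}$ of $[R''(Y-Y')R]$ in Hilbert--Schmidt norm. The latter operator has rank $O(mN^{-c}\log^2N)$. Apply \eqref{eq:perturb}.
\end{proof}

\begin{proof}[Proof of the convergence statements in Theorem~\ref{thm:main}]
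Stability and the total variance follow from Corollary~\ref{cor:energy}.

Take $A=\delta\Lambda$. In case (i), $A=1/\delta$ and $r=N\delta^2$. In case (ii), $A=N^{-1}\delta^{-2/(\alpha-2)}$ and $r=N^2\delta^{\alpha/(\alpha-2)}$. In both cases $r\ge N^\varepsilon$, and
\[
 \Bigl(\frac1{\delta A},\ \frac{(NA)^{1-\alpha/2}}\delta\Bigr)\longrightarrow(\sa,\vartheta)=
 \begin{cases}(1,s^{2-\alpha/2})&\text{in case (i)},\\(0,1)&\text{in case (ii)}.\end{cases}
\]
Put $y_{ij}=\xi_{ij}^2/(NA)$, and let $\Pi_N$ be $N^2/r$ times the law of $y_{11}$. By \eqref{eq:tail}, for every $y>0$,
\begin{equation}\label{eq:Pi}
 \Pi_N((y,\infty))\le Cy^{-\alpha/2},\qquad\Pi_N((y,\infty))\to\Pi((y,\infty)):=c_\xi\vartheta y^{-\alpha/2}.
\end{equation}
Fix $\theta>0$. We show that $S_\theta(X_N)\to\mathsf S(\theta)$ in probability, with parameters $\sa$ and $\sfb=\sfb_\xi\vartheta$.

\emph{The small entries.} Let $\cB$ be the set of positions with $|\xi_{ij}|>t_N$, or equivalently $y_{ij}>N^{-\eta}$. Let $\mu$ and $\sigma^2$ be the mean and variance of $\xi$ given $|\xi|\le t_N$. With $G$ independent of $X_N$, let $Z$ agree with $X_N$ on $\cB$ and have entries $N^{-1/2}\mu+\sigma G_{ij}$ elsewhere.

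The entries of $\sqrt NZ$ are iid and centered, have variance one, and satisfy \eqref{eq:weak}. Thus $Z\in\cG(2M_N)$ w.h.p.\ by Corollary~\ref{cor:energy}. Conditionally on $\cB$ and the entries there, Proposition~\ref{prop:replace} applies to $X_N$ and $Z$, with $\mathcal I=\cB^c$ and $M=2M_N$. Its error is uniform, so we may average over the conditioning. It therefore suffices to prove $S_\theta(Z)\to\mathsf S(\theta)$.

\emph{The large entries.} Let $\cB_0$ consist of the off-diagonal positions in $\cB$ neither of whose indices occurs in another position of $\cB$. The probability $\pi_N=\Prob(|\xi|>t_N)$ satisfies $N^2\pi_N\le CrN^{2\eta}$ and $N\pi_N\le CN^{-3\eta}$. Hence
\begin{equation}\label{eq:collisions}
 \E|\cB\setminus\cB_0|\le N\pi_N+4N^3\pi_N^2\le CrN^{-\eta}.
\end{equation}
Let $H$ have entries $N^{-1/2}(\xi_{ij}-\mu)$ on $\cB_0$ and zero elsewhere. For an integer $L\ge1$, let $H_L$ retain only the entries with $y_{ij}\le L$. Both matrices have square zero, and their nonzero singular values are the moduli of their nonzero entries.

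Put $\upsilon_N=\E[\xi^2;|\xi|>t_N]=\delta\int_{y>N^{-\eta}}y\,\Pi_N(\dd y)$. Both $\pi_N$ and $\mu^2$ are $O(t_N^{-2})=o(\delta)$. Together with \eqref{eq:tail}, this gives
\begin{equation}\label{eq:sigma}
 \sigma^2=1-\upsilon_N+o(\delta),\qquad\upsilon_N\le Ct_N^{2-\alpha}\le CN^\eta\min\{\delta,N^{-5\eta}\}.
\end{equation}
For each $k\ge1$,
\[
 \frac{\beta_k(H_L)}{\delta A^{k-1}}=\bigl(1+O(t_N^{-2})\bigr)\,\frac1r\sum_{(i,j)\in\cB_0}y_{ij}^k\one_{\{y_{ij}\le L\}}.
\]
By \eqref{eq:collisions}, replacing $\cB_0$ by $\cB$ changes the normalized sum by $o(1)$ in probability. The new normalized sum has mean $\int_{(N^{-\eta},L]}y^k\Pi_N(\dd y)$, and its variance is $O(1/r)$ by \eqref{eq:Pi}. Consequently \eqref{eq:H}, \eqref{eq:gamma} and \eqref{eq:critical} hold in probability for $H_L$, with $\Pi$ restricted to $(0,L]$ and
\[
 \kappa=\kappa_L=2+\int_L^\infty y\,\Pi(\dd y).
\]
Here the bound in \eqref{eq:H} follows for all $k$ from the case $k=2$, because $\|H_L\|^2\le2LA$.

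The mean of $\beta_1(H)-\beta_1(H_L)$ is at most $C\delta L^{1-\alpha/2}$. So $H$ itself satisfies \eqref{eq:critical} in probability, with $\kappa=2$. Moreover, $\beta_1(H)\le N^{2\eta}\delta$ and $\|H\|^2\le N^{4/\alpha-1+\eta}$ w.h.p. Since $\beta_k\le\beta_1\|H\|^{2k-2}$, the matrix $H$ satisfies \eqref{eq:H} with $A$ replaced by
\[
 A'=\max\{\delta^{-1},N^{4/\alpha-1+3\eta}\}.
\]
This scale obeys \eqref{eq:scales} by \eqref{eq:window}.

It is enough to prove the convergence along a further subsequence of any given subsequence. We may thus assume that these statements hold almost surely, and condition on $X_N$.

\emph{Removing the largest entries.} Set $Y=\sigma G+H$ and $Y_L=\sigma G+H_L$. Let $Y^\circ$ be $Y$ with its Gaussian terms on $\cB_0$ deleted. The positions in $\cB_0$ have disjoint indices. Conjugating by a diagonal sign matrix, which preserves the law of $G$, we may assume in this step that $H$ has nonnegative entries.

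Let $Y'$ be either $Y_L$ or $Y^\circ$. The entries of $W_t(Y')$ and of $W_t(Y)-W_t(Y')$ are polynomials in the entries of $G$ with nonnegative coefficients. Gaussian monomials have nonnegative means. The expected inner product of these two matrices is therefore nonnegative, and
\begin{equation}\label{eq:pyth}
 \E\|\widehat T(Y)-\widehat T(Y')\|_2^2\le\E\|\widehat T(Y)\|_2^2-\E\|\widehat T(Y')\|_2^2.
\end{equation}
For $Y'=Y_L$, apply Proposition~\ref{prop:gauss} to $Y$ with scale $A'$ and to $Y_L$ with scale $A$. The right side of \eqref{eq:pyth}, divided by $m\Lambda$, tends to $(2\sqrt2)^{-1}-(2\sqrt{\kappa_L})^{-1}$. This tends to zero as $L\to\infty$.

For $Y'=Y^\circ$, the binomial theorem gives, at each position of $\cB_0$,
\[
 H_{ij}^k\le\E(H_{ij}+\sigma G_{ij})^k\le H_{ij}^k\,\E e^{k\sigma G_{ij}/H_{ij}}\le H_{ij}^ke^{Ck^2/t_N^2}.
\]
Monomials in $\|\widehat T(Y)\|_2^2$ have degree at most $2K$, and $K^2/t_N^2\to0$. The two terms on the right of \eqref{eq:pyth} thus have ratio tending to one, and their difference is $o(m\Lambda)$. The lower bound in the last display also shows that $Y^\circ$ inherits \eqref{eq:powers} from $Y$.

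Proposition~\ref{prop:gauss} gives the limit of $S_\theta(\widehat T(Y_L))$. As $L\to\infty$, we have $\kappa_L\to2$, and the integral in \eqref{eq:phiL} increases to
\[
 \int_0^\infty\bigl(y\phi-\log(1+y\phi)\bigr)\Pi(\dd y)
 =c_\xi\vartheta\int_0^\infty\frac{\phi^2y^{1-\alpha/2}}{1+y\phi}\dd y=\sfb\phi^{\alpha/2}.
\]
The solutions of \eqref{eq:phiL} are bounded by $\theta/(2+\omega^2)$, so these limits tend to $\mathsf S(\theta)$. By \eqref{eq:perturb}, \eqref{eq:pyth} and Lemma~\ref{lem:tame}, the matrix $Y^\circ$ is w.h.p.\ tame and $S_\theta(Y^\circ)\to\mathsf S(\theta)$ in probability.

\emph{Conclusion.} The matrix $Z-Y^\circ-N^{-1/2}\mu\one\one^\tp$ is supported on $\cB\setminus\cB_0$. By \eqref{eq:collisions}, $\rank(Z-Y^\circ)\le rN^{-\eta/2}$ w.h.p. Also $\E\|Z-Y^\circ\|_2^2=O(N)$, and $\tr Q(Z)\le N^2$ on $\cG(2M_N)$. Lemma~\ref{lem:rank} gives $S_\theta(Z)\to\mathsf S(\theta)$, and hence $S_\theta(X_N)\to\mathsf S(\theta)$.

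From any subsequence, extract one on which this convergence holds almost surely for all rational $\theta>0$, and on which the total masses converge almost surely. Every limit point of $\nu_N^\Lambda$ on $[0,\infty]$ then has transform $\mathsf S$ and mass $(2\sqrt2)^{-1}$. Dominated convergence in \eqref{eq:transform} gives $\mathsf S(0+)=(2\sqrt2)^{-1}$, so there is no mass at infinity. The transform determines the measure. This proves the existence of $\nu_{\sa,\sfb}$ and the weak convergence in probability.
\end{proof}

\section{The limiting laws and the moment exponent}\label{sec:laws}

\subsection{The Mellin transform and the two tails}

\begin{proof}[Proof of the remaining statements in Theorem~\ref{thm:main}]
If $\sa+\sfb>0$, then $\mathsf S(\theta)\to0$ as $\theta\to\infty$, by dominated convergence. Thus $\nu_{\sa,\sfb}$ has no atom at zero. Since $\phi$ is strictly decreasing in $\sfb$, it remains only to prove $\nu_{1,0}=\nu_*$.

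For both $\nu=\nu_{1,0}$ and $\nu=\nu_{0,\sfb}$, equation \eqref{eq:phi} reads $\kappa\phi+b\phi^{1+1/h}=\theta$. The parameters are $(b,h)=(1/2,1)$ in the first case and $(b,h)=(\sfb,2/(\alpha-2))$ in the second. For $0<t<1/(2+2h)$, Tonelli's theorem and the beta integral give
\[
 \int_0^\infty\theta^{t-2}\phi(\theta,\kappa)\dd\theta
 =\int_0^\infty\frac{(\kappa\phi+b\phi^{1+1/h})^{t-1}}{1-t}\dd\phi
 =\frac{h\,\Gamma(ht)\,\Gamma(1-(1+h)t)}{b^{ht}\,\kappa^{1-(1+h)t}\,\Gamma(2-t)}.
\]
Put $\kappa=2+\omega^2$ and integrate over $\omega$. Since $\int_0^\infty\theta^{t-1}(1+\theta x)^{-1}\dd\theta=\Gamma(t)\Gamma(1-t)x^{-t}$, we obtain
\begin{equation}\label{eq:mellin}
 2\sqrt2\int x^{-t}\nu(\dd x)=\Bigl(\frac{2^{1+h}}{b^h}\Bigr)^t
 \frac{\Gamma(1+ht)\,\Gamma(\frac12-(1+h)t)}{\sqrt\pi\,\Gamma(1+t)\,\Gamma(1-t)\,\Gamma(2-t)}.
\end{equation}
For $(b,h)=(1/2,1)$, the duplication formula turns the right side into
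\[
 2^t\,\frac{\Gamma(\frac14-t)\,\Gamma(\frac34-t)}{\Gamma(\frac14)\,\Gamma(\frac34)\,\Gamma(1-t)\,\Gamma(2-t)}=\E(U_1U_2/2)^{-t}.
\]
A Mellin transform on an interval determines the measure, so $\nu_{1,0}=\nu_*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ranks}]
Write $\nu=\nu_{0,\sfb}$ with $\sfb=\sfb_\xi$. We have $m_N=m$, and the normalized count equals $\int_{(x,\infty)}y^{-1}\nu_N^\Lambda(\dd y)$. Its convergence follows from weak convergence.

Since $\nu(\{0\})=0$, the eigenvalues above $x\Lambda$ carry the prescribed fraction w.h.p.\ when $x$ is small. There are $O(m)$ of them. Conversely, the largest $k$ eigenvalues contribute at most $\nu_N^\Lambda([x,\infty))+kx/m$ to the mass. This is below the prescribed fraction w.h.p.\ if we first take $x$ large and then $k/m$ small.

For \eqref{eq:ends}, we use Karamata's theorem \cite[Theorem~1.7.4]{BGT} in the following form. Let $U$ be a measure on $[0,\infty)$ and $0<\varpi<1$. If $\int(\theta+y)^{-1}U(\dd y)\sim C\theta^{\varpi-1}$ as $\theta\to\infty$, with $C>0$, then $U([0,y])\sim C'y^\varpi$ as $y\to\infty$, with $C'>0$.

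Integrating \eqref{eq:transform} over the level sets of $\phi$, and then substituting $\phi=\theta^{2/\alpha}y$, gives
\[
 \theta\,\mathsf S(\theta)=\frac1\pi\int_0^\infty\Bigl(\frac\theta\phi-2-\sfb\phi^{\alpha/2-1}\Bigr)_+^{1/2}\dd\phi
 \sim C\theta^{1/2+1/\alpha}\qquad(\theta\to\infty).
\]
Take for $U$ the image of $x^{-1}\nu(\dd x)$ under $x\mapsto1/x$. This proves the first asymptotic.

As $\theta\downarrow0$, equation \eqref{eq:phi} and dominated convergence give
\[
 \int\frac{x\,\nu(\dd x)}{\theta^{-1}+x}=\mathsf S(0+)-\mathsf S(\theta)
 =\frac{\sfb}{2\pi\theta}\int_\R\frac{\phi(\theta,2+\omega^2)^{\alpha/2}}{2+\omega^2}\dd\omega\sim C\theta^{\alpha/2-1}.
\]
Hence $\int_{[0,y]}x\,\nu(\dd x)\sim C'y^{2-\alpha/2}$. Integration by parts proves the second asymptotic.
\end{proof}

\subsection{The exponent $8/3$}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Assume (b), and let $\delta_N\ge N^{-1/2+\varepsilon}$. Condition \eqref{eq:tail} holds with $c_\xi=0$ for every $\alpha\in(2,8/3)$. Both $2(\alpha-2)/\alpha$ and $(\alpha-2)/(4-\alpha)$ tend to $1/2$ as $\alpha\uparrow8/3$. For $\alpha$ close to $8/3$, Theorem~\ref{thm:main}(i) therefore applies with $s=0$ and gives (a).

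Suppose now that (b) fails. Then $\alpha_0=\sup\{p:\E|\xi|^p<\infty\}$ lies in $(2,8/3)$. Put $g_0=2-4/\alpha_0<1/2$. We show that \eqref{eq:feng} fails for $\delta=N^{-g_0}$. Take $A=1/\delta$, so that $r=N^{1-2g_0}$. Choose $\tau$, then $g_1$, and then $\alpha\in(2,\alpha_0)$ such that
\[
 \frac{1+2g_0}{\alpha_0}<\tau<\frac2{\alpha_0},\qquad
 \tau(\alpha_0-2)<g_1<g_0,\qquad
 \tau\alpha>1+2g_0,\qquad2-\frac4\alpha>g_1.
\]
For infinitely many $N$ we have $\E[\xi^2;|\xi|>N^\tau]\ge N^{-g_1}$. Otherwise $\Prob(|\xi|>t)=O(t^{-2-g_1/\tau})$, which contradicts the definition of $\alpha_0$. We restrict to these $N$.

Form $X'$ from the variables $\xi_{ij}\one_{\{|\xi_{ij}|\le N^\tau\}}$ by centering them and dividing by $\sqrt N$. These variables have variance $\sigma^2\le1-N^{-g_1}$, with $\sigma\to1$. The expected number of truncated entries is $O(N^{2-\tau\alpha})$, and the centering has rank at most one. Thus $\rank(X_N-X')\le rN^{-c}$ w.h.p., for some $c>0$. Also $\|X_N-X'\|\le N$ w.h.p.

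Define $\delta'$ by $1+\delta'=(1+\delta)/\sigma$. Then $\delta'\to0$, $\delta'\ge N^{-g_1}/2$, and $Q_\delta(X')=\sigma^{-1}Q_{\delta'}(X'/\sigma)$. Corollary~\ref{cor:energy} applies to $X'/\sigma$ at damping $\delta'$. Returning to damping $\delta$, it gives, w.h.p.,
\[
 S_1(X')\le S_0(X')\le(\delta/\delta')^{1/2}\longrightarrow0.
\]
Since $\sigma(1+\delta'/2)\le1+\delta/2$, the same corollary and Lemma~\ref{lem:closed} show that $X'$ is tame w.h.p.

If \eqref{eq:feng} held, then w.h.p.\ $X_N$ would be stable with $\tr Q(X_N)\le N^2$. Lemma~\ref{lem:rank} would then give $S_1(X_N)\to0$ along our subsequence. But \eqref{eq:feng} makes $S_1(X_N)$ converge to $\int(1+x)^{-1}\nu_*(\dd x)>0$. Hence (a) fails.
\end{proof}

\appendix
\section{Counting pairings with large vertex weights}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
\emph{Diagrams.} Call each displayed power of $Y$ or $Y^\tp$ a \emph{block}, even if it is empty. Put a \emph{mark} at each of the $2P$ cyclic boundaries between blocks. Expand $Y=\sigma G+H$ and apply Wick's formula. A \emph{diagram} is a choice of $G$ or $H$ at each letter, together with a pairing of the Gaussian letters. The cumulant is the sum over the diagrams whose pairs connect all $f$ words.

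Since $H^2=0$, the trace of a product of letters $H,H^\tp$ vanishes unless they alternate cyclically. An alternating product of $2k$ letters has trace $N\beta_k$, where $\beta_0=1$.

A word without Gaussian letters can occur only for $f=1$. Its contribution vanishes if $d_1\ne0$ or if some exponent exceeds one. Otherwise it is at most $N$ for $P=1$, and at most $CrA^P$ for $P\ge2$. This agrees with both assertions, so we set this term aside.

Regard each Gaussian pair as an edge whose two ends are its row index and its column index. A \emph{corner} is the part of a word between two cyclically consecutive Gaussian letters. It links two edge ends and carries a possibly empty product of $H$ and $H^\tp$. Every edge end is met twice by corners. The corners therefore form disjoint cycles, which are the vertices.

This is the usual gluing of $f$ polygons into a connected surface, possibly nonorientable. Its Euler characteristic is at most two, so the difference $\chi$ between the numbers of vertices and edges satisfies $\chi\le2-f$. Each edge has weight $\sigma^2/N$. The weight of a vertex is the trace of the product of its corners, where a corner is transposed if it is traversed backwards. All weights are nonnegative, and we discard diagrams of weight zero.

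Let $2j_v$ be the number of corners at $v$ plus the number of marks they contain. A corner links a row end to a column end exactly when it contains an even number of marks. This happens an even number of times around a cycle, so $j_v$ is a positive integer. A corner with $s$ marks carries at most $s+1$ letters, so $v$ carries at most $2j_v$ letters. By \eqref{eq:H} and $\delta A\ge1$, the weight of $v$ is at most
\begin{equation}\label{eq:vertex}
 N\quad\text{if }j_v=1,\qquad C^{j_v}N\delta A^{j_v-1}\quad\text{if }j_v\ge2.
\end{equation}

\emph{Cores.} There are two kinds of vertex with $j_v=1$. The first has one corner and one mark, and we call it a \emph{leaf}. The second has two unmarked corners and joins the column end of one edge to the row end of another. Its corners are both empty or carry one letter each, which gives weight $N$ or $N\beta_1$.

Suppress the vertices of the second kind. They cannot form a closed chain, because the diagram is connected and contains marks. Each resulting edge stands for two strands of a common length $x\ge1$, and each strand lies within one block. The total weight of the chains of length $x$ is $c_x/N$, where
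\[
 c_1=\sigma^2,\qquad c_2=\sigma^4,\qquad c_x=\sigma^2c_{x-1}+\sigma^2\beta_1c_{x-2}\quad(x\ge3).
\]
The last expression is a convex combination, so $\sigma^4\le c_x\le1$.

Replacing each strand by one Gaussian letter gives a diagram for shorter words, called the \emph{core}. The core and the chains determine the original diagram. Let the core have $E$ edges, $V$ vertices and $\ell$ leaves. Then $V-E=\chi$, and
\begin{equation}\label{eq:euler}
 \sum_v(j_v-1)=E+P-V=P-\chi.
\end{equation}
In particular $V-\ell\le P-\chi$. Since $\ell\le2P$, it follows that $E\le3P-2\chi$.

A core is specified by the number of Gaussian letters in each block, the positions of the letters $H$ and $H^\tp$, and the pairing. There are at most $C^EE!$ cores with $E$ edges.

For a fixed core, the chain lengths satisfy one linear equation for each block. An edge with strands in the blocks $B,B'$ has column $e_B+e_{B'}$ in this system. Let $\rho\le2P$ be the rank of the system. A solution is determined by $E-\rho$ positive lengths with sum at most $n$. The number of solutions is therefore at most
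\[
 \binom n{E-\rho}\le\frac{E^{2P}}{E!}\,\delta^{\rho-E}(1+n\delta)^E.
\]
By \eqref{eq:vertex} and \eqref{eq:euler}, each solution has total weight at most $C^EN^\chi\delta^{V-\ell}A^{P-\chi}$. The core thus contributes at most
\begin{equation}\label{eq:core}
 \frac{(C(1+n\delta))^E}{E!}\;r^\chi A^P\delta^{\rho-\ell}.
\end{equation}
The factorial cancels the one in the number of cores. Since $E\le3P-2\chi$, $n\delta=O(\log^2N)$ and $r\ge N^c$, the sum over $\chi$ is dominated by a geometric series. Consequently the cores with $\chi\le\chi_0$ and $\ell-\rho\le i$ contribute at most
\begin{equation}\label{eq:sum}
 C(1+n\delta)^C\,r^{\chi_0}A^P\delta^{-i}.
\end{equation}

\emph{The rank.} Call a word \emph{full} if each of its marks lies at a leaf. A full word has no empty block. Let $f_0$ be the number of full words.

The edge at a leaf has column $e_B+e_{B'}$, where $B,B'$ are the two blocks adjacent to the mark. In a word that is not full, these columns are the edges of disjoint paths, and they are independent. In a full word they form an even cycle and satisfy exactly one relation. The leaf columns thus span a space of dimension $\ell-f_0$. The charge of any word, viewed as a linear functional of the block lengths, vanishes on this space.

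By connectedness, we can choose core edges forming a spanning tree on the set of words. Root this tree at a word that is not full, if there is one. For each full word other than the root, take the edge to its parent. The charges of these words, evaluated on the chosen columns, form a triangular matrix with diagonal entries $\pm1$. The chosen columns are therefore independent modulo the leaf columns. Hence $\rho\ge\ell$, except possibly when all words are full and $\rho=\ell-1=2P-1$.

In the exceptional case, a nonzero functional vanishes on all columns. By connectedness, it colors the blocks with signs $\pm1$ so that every edge joins opposite colors. The colors alternate along each word, so the signed total of the block lengths is $\pm d_1\pm\dots\pm d_f$.

We claim that this total is zero. The two strands of an edge cancel. A leaf carries no letter or one letter of each color. Any other vertex is unmarked, and its consecutive corners lie in the two blocks of a common edge. They thus have opposite colors. They are also traversed alternately from a column end to a row end and from a row end to a column end. So letters of one color enter the vertex trace as $H$, and letters of the other color as $H^\tp$. A nonzero trace contains equally many of each, which proves the claim.

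Thus $\ell-\rho\le1$ always, and equality requires that $\iota=1$ and that no block be empty. With \eqref{eq:sum} and $\chi_0=2-f$, this proves the main bound in (a) and its second refinement.

For the first refinement, let $f=1$ and $\chi=1$. The diagram is then a tree, and the word traverses each edge once in each direction. Every pair consists of a $G$ and a $G^\tp$, so all corners at a vertex are traversed forwards. Each vertex therefore carries equally many letters $H$ and $H^\tp$ of the word, and $d_1=0$. When $d_1\ne0$, we may accordingly take $\chi_0=0$ in \eqref{eq:sum}. This completes (a).

\emph{The leading term.} In (b), $n\delta$ is bounded. By \eqref{eq:sum}, cores with $\chi\le0$ contribute $O(NA^{P-1}/r)$. Trees for which the word is not full contribute $O(\delta NA^{P-1})$. For $P=1$, the remaining core is a single edge, and its contribution is $N(1+o(1))$.

For $P\ge2$, the remaining cores are plane trees whose leaves are the $2P$ marks in cyclic order and whose inner vertices have even degree at least four. Letters $H,H^\tp$ may be placed at their corners. Every such tree occurs: each edge cuts off an odd number of leaves, and so it pairs a $G$ with a $G^\tp$.

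Summing over the letters at a leaf gives $N(1+\beta_1)$. At an inner vertex of degree $2k$, it gives
\[
 N\bigl(1+\beta_k+O(\beta_1+\dots+\beta_{k-1})\bigr)=N\delta A^{k-1}(\gamma_k+o(1)).
\]
Each chain has weight $(1+o(1))/N$.

To count the chain lengths, read the word as a path that rises by one at each $Y$ and falls by one at each $Y^\tp$. The leaves are alternately peaks, at heights $(u_i+o(1))/\delta$, and valleys, at heights $o(1/\delta)$. The two strands of an edge cover the same interval of heights. Around an inner vertex, the edges point alternately up and down.

Solutions of the length equations correspond to choices of an integer height for each inner vertex. Each length is the height difference of its ends, plus a bounded correction from the letters at the corners, and it must be positive. A tree with $V'$ inner vertices therefore has $\delta^{-V'}(\operatorname{vol}+o(1))$ solutions. Here $\operatorname{vol}$ is the volume of the set of real inner heights for which every edge has its upper end above its lower end, with peaks at $u_i$ and valleys at zero. By \eqref{eq:euler},
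\[
 \frac{\E\tr\sw}{NA^{P-1}}\longrightarrow\sum_{\text{trees}}\operatorname{vol}\cdot\prod_{v\text{ inner}}\gamma_{j_v}.
\]

To evaluate this sum, consider the lowest inner vertex. Let its degree be $2k$ and its height be $s$, so that $0<s<\min_iu_i$. Its $k$ downward edges end at valleys, and these valleys cut the cycle of peaks into $k$ arcs. Each upward edge carries an arbitrary tree for one of the arcs, in which the chosen vertex serves as a valley. Requiring all other inner vertices to lie above $s$ amounts to raising every valley to height $s$. The sum thus satisfies \eqref{eq:F}, and it equals $F_P(u)$.
\end{proof}

\end{document}
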